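\documentclass[9pt,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\I{\mathcal{I}}
\def\col{\mathrm{col}}
\def\diag{\mathrm{diag}}

\newtheorem{nntheorem}{\bf Theorem}
\newenvironment{theorem}{\begin{nntheorem}\it}{\end{nntheorem}}
\newtheorem{nnremark}{\bf Remark}
\newenvironment{remark}{\begin{nnremark}\rm}{\hfill$\circ$\end{nnremark}}
\newenvironment{pf}{{\bf Proof.}}{\hfill$\Box$}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Global Output Feedback Stabilization for 1-D Reaction-Diffusion PDEs with a Small Sector Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the two theorems of Lhachemi and Prieur on finite-dimensional output feedback stabilization of 1-D semilinear reaction-diffusion PDEs. The nonlinearity is globally Lipschitz and lies in a sector. The input is distributed or acts through the right Robin condition, and the output is the left Dirichlet trace. Given gains that stabilize the slow modes of the linear part, the theorems state that two constraints imply global exponential stability in $H^1$ norm, and that these constraints are feasible for a high-order observer and a narrow sector. We treat both actuations at once and prove feasibility by writing down a solution, which is checked by adding three elementary inequalities. The same solution shows that the sector can be chosen independently of the order of the observer, once this order is large enough.
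\end{abstract}

\section{Introduction}\label{sec: intro}

Finite-dimensional observers have been used to stabilize parabolic PDEs since the 1980s~\cite{curtain,sakawa,balas}. Matrix inequalities that certify a sufficient order $N$ of the observer were introduced in~\cite{kf2020} and extended to boundary control with boundary measurement in~\cite{lp2022}. Lhachemi and Prieur~\cite{lp} carried this approach over to semilinear reaction-diffusion PDEs whose nonlinearity is globally Lipschitz and lies in a sector of size $k_f$. They proved one theorem for distributed control and one for Robin boundary control. Each asserts that two constraints imply global exponential stability, and that the constraints are feasible for $N$ large and $k_f$ small.

The first assertion is a direct Lyapunov computation. The difficulty lies in the second, because the dimension of the constraints grows with $N$. In~\cite{lp}, a Lyapunov equation of dimension $2N$ is solved, and its solution is bounded uniformly in $N$ by a separate lemma from~\cite{lp2022}. That lemma goes back to~\cite{kf2020} and remains in use~\cite{lpt}. The multipliers are then taken as powers of $N$, with $k_f=N^{-2}$ or $k_f=N^{-4}$, and the conclusion follows from spectral asymptotics and a Schur complement.

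Other feasibility arguments are known for related designs. For a linear heat equation with a bounded output operator, Katz and Fridman~\cite{kfreduced} observed that the truncated model is a cascade around a subsystem of fixed dimension. They discard the fast observer states and let the weight of the fast observation errors tend to infinity. A nonlinearity obstructs both steps, since it depends on the former and drives the latter. For semilinear equations, feasibility is obtained in~\cite{kfsemi,wf} by settling the linear case first and then arguing by continuity at fixed $N$. The argument of Wang and Fridman~\cite{wf} uses block diagonal Lyapunov matrices in which one weight tends to zero and another to infinity. Together with~\cite{kfreduced}, it is the closest to ours. For a different controller, whose gains are recomputed for each $N$, Selivanov and Fridman~\cite{sf} showed that the admissible Lipschitz constant does not decrease with $N$. A small-gain analysis of the linear problem is given in~\cite{gm}.

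The purpose of this paper is to prove both theorems of~\cite{lp}, for the same controller and the same constraints, by one short argument. The stability half keeps the Lyapunov functional and the estimates of~\cite{lp}, now written once and without block matrices. The new part is the feasibility half. We use the cascade of~\cite{kfreduced} and the classical device of adding dissipation inequalities along a cascade~\cite{st}, but we weight each fast mode by its own stability margin $\mu_n$: the observer state by $1/\mu_n$, and the observation error by a fixed multiple of $\mu_n$. This gives a dissipation inequality whose constants do not depend on $N$, and all the multipliers are read off from it. The uniform bound on Lyapunov matrices, the spectral asymptotics, the tuning in $N$, the Schur complements, and the limit and continuity arguments are no longer needed. The conclusion is also stronger than in~\cite{lp}, since one value of $k_f>0$ serves for all large $N$.

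Section~\ref{sec: notation} collects the notation and the spectral facts that we need. Section~\ref{sec: main} describes the closed-loop system, then states and proves the result. Section~\ref{sec: conclusion} concludes.

\section{Notation and properties of Sturm-Liouville operators}\label{sec: notation}

\subsection{Notation}

We write $\Vert\cdot\Vert$ for the Euclidean norm and the induced matrix norm, and $\col(\cdot)$ for vertical concatenation. The inner product of $L^2(0,1)$ is $\langle\cdot,\cdot\rangle$. The norms of $L^2(0,1)$ and $H^1(0,1)$ are $\Vert\cdot\Vert_{L^2}$ and $\Vert\cdot\Vert_{H^1}$. For a symmetric matrix or a quadratic form, $\succ0$ means positive definite and $\preceq0$ means negative semi-definite.

\subsection{Properties of Sturm-Liouville operators}

Fix $\theta_1,\theta_2\in[0,\pi/2]$ and positive functions $p\in\mathcal{C}^1([0,1])$ and $q\in\mathcal{C}^0([0,1])$. Let $\A h=-(ph')'+qh$, with domain $D(\A)$ consisting of the $h\in H^2(0,1)$ such that
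\begin{align*}
\cos(\theta_1)h(0)-\sin(\theta_1)h'(0)&=0,\\
\cos(\theta_2)h(1)+\sin(\theta_2)h'(1)&=0.
\end{align*}
This operator is self-adjoint, and $L^2(0,1)$ has an orthonormal basis of eigenfunctions $\phi_n$ with eigenvalues $0<\lambda_1<\lambda_2<\cdots$ tending to infinity~\cite{rr}. For any $h\in L^2(0,1)$ we set $h_n=\langle h,\phi_n\rangle$ and $\mathcal{R}_Nh=\sum_{n>N}h_n\phi_n$.

By integration by parts, $\langle\A h,h\rangle$ equals $\int_0^1(ph'^2+qh^2)$ plus nonnegative multiples of $h(0)^2$ and $h(1)^2$. Point evaluations are continuous on $H^1(0,1)$, so there are $\kappa_1,\kappa_2,M_0>0$ such that
\begin{gather}
\kappa_1\Vert h\Vert_{H^1}^2\le\sum_{n\ge1}\lambda_nh_n^2\le\kappa_2\Vert h\Vert_{H^1}^2,\label{eq: norms}\\
h(0)^2\le M_0\sum_{n\ge1}\lambda_nh_n^2\label{eq: trace}
\end{gather}
for $h\in D(\A)$, and by density for $h\in D(\A^{1/2})$. In particular, $h(0)=\sum_{n\ge1}\phi_n(0)h_n$ for such $h$. Applying (\ref{eq: trace}) to $h=\sum_{n\le k}\phi_n(0)\phi_n/\lambda_n$ for every $k$ gives
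\begin{equation}\label{eq: M0}
\sum_{n\ge1}\frac{\phi_n(0)^2}{\lambda_n}\le M_0 .
\end{equation}

\section{Distributed or Robin boundary control and Dirichlet boundary measurement}\label{sec: main}

\subsection{Problem setting and spectral reduction}

For $t>0$ and $x\in(0,1)$, the plant is
\begin{subequations}\label{eq: plant}
\begin{align}
&z_t=(pz_x)_x-\tilde q_0z+f(t,x,z)+u_{\rm d}(t,x),\\
&\cos(\theta_1)z(t,0)-\sin(\theta_1)z_x(t,0)=0,\label{eq: bc0}\\
&\cos(\theta_2)z(t,1)+\sin(\theta_2)z_x(t,1)=u_{\rm b}(t),\label{eq: bc1}\\
&z(0,\cdot)=z_0,\qquad y(t)=z(t,0).
\end{align}
\end{subequations}
An index $m\in\{1,2\}$ records how the scalar input $u$ acts:
\begin{itemize}
\item $m=1$ (distributed control): $u_{\rm d}=a(x)u(t)$ for a given $a\in L^2(0,1)$, and $u_{\rm b}=0$;
\item $m=2$ (boundary control): $u_{\rm d}=0$ and $u_{\rm b}=u(t)$.
\end{itemize}
The function $f:\R_+\times[0,1]\times\R\to\R$ is measurable, and globally Lipschitz in $z$ uniformly in $(t,x)$. The sector condition requires that, for some $\tilde q_f\in\mathcal{C}^0([0,1])$ and $k_f>0$, the function $g(t,x,z)=f(t,x,z)-\tilde q_f(x)z$ satisfies
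\begin{equation}\label{eq: sector}
\vert g(t,x,z)\vert\le k_f\vert z\vert\qquad\text{for all }(t,x,z).
\end{equation}
The operator $\A$ is defined by choosing $q\in\mathcal{C}^0([0,1])$ and $q_c\in\R$ with
\begin{equation}\label{eq: q}
\tilde q_0-\tilde q_f=q-q_c,\qquad q>0 .
\end{equation}

If $m=1$, let $b=0$. If $m=2$, let
\begin{equation*}
b(x)=-\frac{x^2}{\cos\theta_2+2\sin\theta_2},\qquad a=-(pb')'+(q-q_c)b .
\end{equation*}
In both cases $a,b\in L^2(0,1)$, the function $w=z+bu$ satisfies the homogeneous boundary conditions, and $y(t)=w(t,0)$. Put $v=\dot u$ and $g_n=\langle g(t,\cdot,z(t,\cdot)),\phi_n\rangle$. The modes $w_n$ and $z_n=w_n-b_nu$ obey
\begin{align}
\dot w_n&=(-\lambda_n+q_c)w_n+a_nu+b_nv+g_n,\label{eq: wn}\\
\dot z_n&=(-\lambda_n+q_c)z_n+d_nu+g_n,\label{eq: zn}
\end{align}
where $d_n=a_n+(-\lambda_n+q_c)b_n$.

\subsection{Control design and truncated model for stability analysis}

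Given a decay rate $\delta>0$, choose $N_0\ge1$ such that
\begin{equation}\label{eq: mu}
\mu_n:=\lambda_n-q_c-\delta>0\qquad\text{for all }n>N_0 .
\end{equation}
For $N>N_0$, let $\I=\{N_0+1,\ldots,N\}$. The controller of~\cite{lp} is
\begin{subequations}\label{eq: controller}
\begin{align}
\dot{\hat z}_n&=(-\lambda_n+q_c)\hat z_n+d_nu+l_n\nu,\qquad1\le n\le N,\\
\nu&=y-\sum_{k\le N}\phi_k(0)(\hat z_k+b_ku),\qquad u=K\hat Z^{N_0}.
\end{align}
\end{subequations}
Here $\hat Z^{N_0}=\col(\hat z_n)_{n\le N_0}$, the gains are $K\in\R^{1\times N_0}$ and $L=\col(l_n)_{n\le N_0}$, and $l_n=0$ for $n\in\I$.

Trajectories are understood as strong solutions. This means that, for every $T>0$, $w$ belongs to
\begin{equation*}
\mathcal{C}^0([0,T];D(\A^{1/2}))\cap L^2(0,T;D(\A))\cap H^1(0,T;L^2(0,1)).
\end{equation*}
This class contains the classical solutions, and global existence and uniqueness in it are standard. Indeed, the closed loop prescribes $(\dot w+\A w,\dot{\hat z})\in L^2(0,1)\times\R^N$ as a globally Lipschitz function of $(w,\hat z)\in D(\A^{1/2})\times\R^N$. The equation $\dot w+\A w=h$ gives $\frac{\mathrm{d}}{\mathrm{d}t}(\lambda_nw_n^2)+\lambda_n^2w_n^2\le h_n^2$, which yields the stated regularity and makes Picard iteration contract on time intervals of a fixed length.

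Let $e_n=z_n-\hat z_n$, $E^{N_0}=\col(e_n)_{n\le N_0}$, $Y=\col(\hat Z^{N_0},E^{N_0})$, and
\begin{equation*}
\eta=\sum_{n\in\I}\phi_n(0)e_n,\qquad\zeta=\sum_{n>N}\phi_n(0)w_n .
\end{equation*}
Define $A_0=\diag(-\lambda_n+q_c)_{n\le N_0}$, $B_0=\col(d_n)_{n\le N_0}$, $C_0=[\phi_1(0)\ \cdots\ \phi_{N_0}(0)]$, $R_1=\col(g_n)_{n\le N_0}$, and
\begin{equation*}
F_0=\begin{bmatrix}A_0+B_0K&LC_0\\0&A_0-LC_0\end{bmatrix}.
\end{equation*}
Since $\nu=C_0E^{N_0}+\eta+\zeta$, equations (\ref{eq: zn}) and (\ref{eq: controller}) give the truncated model
\begin{subequations}\label{eq: model}
\begin{align}
\dot e_n&=-(\mu_n+\delta)e_n+g_n,\qquad n\in\I,\label{eq: model e}\\
\dot Y&=F_0Y+\col(L,-L)(\eta+\zeta)+\col(0,R_1),\label{eq: model Y}\\
\dot{\hat z}_n&=-(\mu_n+\delta)\hat z_n+d_nu,\qquad n\in\I,\label{eq: model z}
\end{align}
\end{subequations}
together with
\begin{equation}\label{eq: v}
v=K\big\{(A_0+B_0K)\hat Z^{N_0}+L(C_0E^{N_0}+\eta+\zeta)\big\}.
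\end{equation}
The model is a cascade. Its first line drives the second through $\eta$, and the second drives the third through $u$.

We regard (\ref{eq: model}) as a linear system with state
\begin{equation*}
X=\col\big(Y,(\hat z_n)_{n\in\I},(e_n)_{n\in\I}\big)\in\R^{2N}
\end{equation*}
and free inputs $\zeta,g_1,\ldots,g_N$. Thus $u$, $v$, $\eta$, and $z_n=\hat z_n+e_n$ for $n\le N$ are linear forms in $(X,\zeta)$. For a quadratic form $W(X)$, we denote by
\begin{equation*}
\D W=\dot W+2\delta W
\end{equation*}
the quadratic form in $(X,\zeta,g_1,\ldots,g_N)$ obtained by computing $\dot W$ from (\ref{eq: model}).

\subsection{Stability result}

The cases $m=1$ and $m=2$ of the next statement contain Theorems~1 and~2 of~\cite{lp}, respectively. Remark~\ref{rem: matrices} gives the correspondence.

\begin{theorem}\label{thm: main}
Fix $m\in\{1,2\}$, $\theta_1\in(0,\pi/2]$, $\theta_2\in[0,\pi/2]$, a positive $p\in\mathcal{C}^1([0,1])$, $\tilde q_0,\tilde q_f\in\mathcal{C}^0([0,1])$ and, if $m=1$, $a\in L^2(0,1)$. Let $f$ be measurable, globally Lipschitz in $z$ uniformly in $(t,x)$, and such that (\ref{eq: sector}) holds. Let $q$, $q_c$, $\delta>0$, and $N_0\ge1$ satisfy (\ref{eq: q}) and (\ref{eq: mu}). Let $K$ and $L$ be such that all eigenvalues of $A_0+B_0K$ and $A_0-LC_0$ have real part less than $-\delta$. Given $N>N_0$, suppose that a symmetric matrix $P\succ0$ of size $2N$ and numbers $\alpha_1,\ldots,\alpha_{m+1}>(m+1)/2$ and $\beta,\gamma>0$ satisfy
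\begin{equation}\label{eq: constraints}
\Theta_1\preceq0,\qquad\Theta_2\le0 .
\end{equation}
Here $\Theta_1$ is the quadratic form in $(X,\zeta,g_1,\ldots,g_N)$ given by
\begin{align*}
\Theta_1={}&\D(X^\top PX)-\beta\zeta^2-\alpha\gamma\sum_{n\le N}g_n^2\\
&+\gamma\big(\alpha_1\Vert\mathcal{R}_Na\Vert_{L^2}^2u^2+\alpha_2\Vert\mathcal{R}_Nb\Vert_{L^2}^2v^2\big)\\
&+\alpha\gamma k_f^2\Big(\sum_{n\le N}z_n^2+2\Vert\mathcal{R}_Nb\Vert_{L^2}^2u^2\Big),
\end{align*}
and $\Theta_2=\Gamma(\lambda_{N+1})$, where
\begin{gather*}
\Gamma(\lambda)=2\gamma(-\varepsilon\lambda+q_c+\delta)+\beta M_\phi+\frac{m\alpha\gamma k_f^2}{\lambda},\\
\alpha=\alpha_{m+1},\quad\varepsilon=1-\frac12\sum_{j=1}^{m+1}\frac1{\alpha_j},\quad M_\phi=\sum_{n>N}\frac{\phi_n(0)^2}{\lambda_n}.
\end{gather*}
Then there is $M>0$ with the following property. For all $\hat z_n(0)\in\R$ and all $z_0\in H^2(0,1)$ that satisfy (\ref{eq: bc0})--(\ref{eq: bc1}) at $t=0$ with $u(0)=K\hat Z^{N_0}(0)$, the trajectory of (\ref{eq: plant}) and (\ref{eq: controller}) satisfies, for all $t\ge0$,
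\begin{multline}\label{eq: estimate}
\Vert z(t,\cdot)\Vert_{H^1}^2+\sum_{n\le N}\hat z_n(t)^2\\
\le Me^{-2\delta t}\Big(\Vert z_0\Vert_{H^1}^2+\sum_{n\le N}\hat z_n(0)^2\Big).
\end{multline}
Moreover, there are $N_*>N_0$ and $k_*>0$, independent of $g$, such that (\ref{eq: constraints}) is feasible for every $N\ge N_*$ and every $k_f\in(0,k_*]$. The same $\alpha_j$, $\beta$, and $\gamma$ serve for all these $N$ and $k_f$.
\end{theorem}

\begin{pf}
\emph{Stability.} As in~\cite{lp} (see also~\cite{ct}), let
\begin{equation*}
V=X^\top PX+\gamma\sum_{n>N}\lambda_nw_n^2 .
\end{equation*}
Along a trajectory, $\sum_n\lambda_n\vert w_n\dot w_n\vert\le\Vert\A w\Vert_{L^2}\Vert\dot w\Vert_{L^2}$ is locally integrable. Hence $V$ is locally absolutely continuous and can be differentiated term by term almost everywhere.

Since $b=0$ when $m=1$, equation (\ref{eq: wn}) has $m+1$ forcing terms. Young's inequality, applied with weight $\alpha_j$ to the $j$-th of them, gives
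\begin{align}
\Big(\frac{\mathrm{d}}{\mathrm{d}t}+2\delta\Big)\lambda_nw_n^2\le{}&2(-\varepsilon\lambda_n+q_c+\delta)\lambda_nw_n^2\nonumber\\
&+\alpha_1a_n^2u^2+\alpha_2b_n^2v^2+\alpha g_n^2 .\label{eq: young}
\end{align}
By (\ref{eq: sector}) and Parseval's identity, $\sum_{n\ge1}g_n^2\le k_f^2\sum_{n\ge1}z_n^2$. As $z_n^2\le mw_n^2+2b_n^2u^2$ in both cases,
\begin{align}
\sum_{n>N}g_n^2\le{}&k_f^2\Big(\sum_{n\le N}z_n^2+2\Vert\mathcal{R}_Nb\Vert_{L^2}^2u^2+m\sum_{n>N}w_n^2\Big)\nonumber\\
&-\sum_{n\le N}g_n^2 .\label{eq: gtail}
\end{align}
Sum (\ref{eq: young}) over $n>N$ and insert (\ref{eq: gtail}). Then add the quantity $\beta(M_\phi\sum_{n>N}\lambda_nw_n^2-\zeta^2)$, which is nonnegative by the Cauchy-Schwarz inequality, to the resulting bound on $\dot V+2\delta V$. We obtain
\begin{equation*}
\dot V+2\delta V\le\Theta_1+\sum_{n>N}\Gamma(\lambda_n)\lambda_nw_n^2 .
\end{equation*}
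The bounds on the $\alpha_j$ give $\varepsilon>0$, so $\Gamma$ is decreasing and $\Gamma(\lambda_n)\le\Theta_2$ for $n>N$. Thus (\ref{eq: constraints}) implies $V(t)\le e^{-2\delta t}V(0)$.

The vector $X$ is an invertible linear function of $(w_n,\hat z_n)_{n\le N}$. By (\ref{eq: norms}), $V$ is therefore equivalent to $\Vert w\Vert_{H^1}^2+\sum_{n\le N}\hat z_n^2$. Since $w-z=bK\hat Z^{N_0}$ with $b\in H^1(0,1)$, we may replace $w$ by $z$ in this equivalence. This proves (\ref{eq: estimate}).

\emph{Feasibility.} The constants introduced below do not depend on $N$, $k_f$, or $g$. Set
\begin{equation*}
s_1=\Vert K\Vert^2\sum_{n>N_0}\frac{d_n^2}{\mu_n^2},\qquad s_2=\sum_{n>N_0}\frac{\phi_n(0)^2}{\mu_n^2}.
\end{equation*}
The first sum is finite because $d_n=a_n-(\mu_n+\delta)b_n$, with $a,b\in L^2(0,1)$ and $\mu_n\ge\mu_{N_0+1}>0$. The second is finite by (\ref{eq: M0}), because $\lambda_n/\mu_n^2$ is bounded. The fixed matrix $F_0+\delta I$ is Hurwitz, so there is $P_0\succ0$ with
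\begin{equation*}
F_0^\top P_0+P_0F_0+2\delta P_0=-(2+s_1)I .
\end{equation*}
Let $c_0=\Vert P_0\Vert^2(1+4\Vert L\Vert^2)$. Applying $2rs\le r^2+s^2$ to the cross term produced by each line of (\ref{eq: model}), we get
\begin{subequations}\label{eq: three}
\begin{align}
\D\sum_{n\in\I}\mu_ne_n^2&\le-\sum_{n\in\I}\mu_n^2e_n^2+\sum_{n\in\I}g_n^2,\label{eq: three e}\\
\D(Y^\top P_0Y)&\le-(1+s_1)\Vert Y\Vert^2\nonumber\\
&\quad+c_0\big(\eta^2+\zeta^2+\Vert R_1\Vert^2\big),\label{eq: three Y}\\
\D\sum_{n\in\I}\frac{\hat z_n^2}{\mu_n}&\le-\sum_{n\in\I}\hat z_n^2+s_1\Vert Y\Vert^2 .\label{eq: three z}
\end{align}
\end{subequations}
The Cauchy-Schwarz inequality gives $\eta^2\le s_2\sum_{n\in\I}\mu_n^2e_n^2$. We therefore take $\rho=1+c_0s_2$ and
\begin{equation}\label{eq: P}
P=\diag\big(P_0,\ \Delta^{-1},\ \rho\Delta\big)\succ0,\qquad\Delta=\diag(\mu_n)_{n\in\I}.
\end{equation}
Adding $\rho$ times (\ref{eq: three e}) to (\ref{eq: three Y}) and (\ref{eq: three z}) yields
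\begin{equation}\label{eq: dissipation}
\D(X^\top PX)\le-S+c_1\Big(\zeta^2+\sum_{n\le N}g_n^2\Big),
\end{equation}
where $c_1=\max(c_0,\rho)\ge1$ and $S=\Vert Y\Vert^2+\sum_{n\in\I}(\hat z_n^2+\mu_n^2e_n^2)$.

The remaining terms of $\Theta_1$ are controlled by $S+\zeta^2$. Indeed, by (\ref{eq: controller}) and (\ref{eq: v}), $u$ and $v$ are linear forms in $(Y,\eta,\zeta)$ whose coefficients do not depend on $N$. Also $\eta^2\le s_2S$ and $\sum_{n\le N}z_n^2\le2\Vert X\Vert^2\le2\max(1,\mu_{N_0+1}^{-2})S$. Hence there is $c_2\ge2$ such that
\begin{multline}\label{eq: outputs}
2\Vert a\Vert_{L^2}^2u^2+2\Vert b\Vert_{L^2}^2(u^2+v^2)+\sum_{n\le N}z_n^2\\
\le c_2(S+\zeta^2).
\end{multline}

Now choose $\alpha_j=2$ for $j\le m$, and
\begin{equation*}
\alpha=c_1c_2,\qquad\beta=c_1+1,\qquad\gamma=\frac1{c_2},\qquad k_*=\frac1{\sqrt\alpha}.
\end{equation*}
All the $\alpha_j$ are at least $2$, so they are admissible and $\varepsilon\ge1/4$. Let $k_f\le k_*$, so that $\alpha k_f^2\le1$. By (\ref{eq: dissipation}), the first line of $\Theta_1$ is at most $-(S+\zeta^2)$. By (\ref{eq: outputs}), its other two lines add up to at most $S+\zeta^2$; when $m=1$, the term in $v^2$ vanishes. Thus $\Theta_1\preceq0$ for every $N>N_0$. Finally, (\ref{eq: M0}) gives
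\begin{equation*}
\Theta_2\le2\gamma\Big(-\frac{\lambda_{N+1}}4+q_c+\delta+\frac1{\lambda_1}\Big)+\beta M_0 .
\end{equation*}
On the right-hand side only $\lambda_{N+1}$ depends on $N$, and it tends to infinity. So $\Theta_2\le0$ for all $N$ from some $N_*$ on.
\end{pf}

\begin{remark}\label{rem: matrices}
The constraints (\ref{eq: constraints}) are those of~\cite{lp}, where they are written in scaled coordinates. Let $X_s$ be obtained from $X$ by replacing $\hat z_n$ with $\lambda_n^{1-m}\hat z_n$ and $e_n$ with $\sqrt{\lambda_n}e_n$ for $n\in\I$. The relation $X_s^\top P_sX_s=X^\top PX$ defines a bijection $P\mapsto P_s$ of the positive definite matrices. Put $R=\col(R_1,(\sqrt{\lambda_n}g_n)_{n\in\I})$ and $\tilde X=\col(X_s,\zeta,R)$. The matrices of~\cite{lp} are characterized by
\begin{gather*}
\dot X_s=FX_s+\mathcal{L}\zeta+GR,\qquad u=\tilde KX_s,\qquad v=E\tilde X,\\
\sum_{n\le N}z_n^2=X_s^\top\Omega X_s,\qquad\sum_{n\le N}g_n^2=R^\top\tilde\Lambda^{-1}R .
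\end{gather*}
By substitution, the matrix of $\Theta_1$ in the variable $\tilde X$ is
\begin{equation*}
\begin{bmatrix}\Xi&P_s\mathcal{L}&P_sG\\\mathcal{L}^\top P_s&-\beta&0\\G^\top P_s&0&-\alpha\gamma\tilde\Lambda^{-1}\end{bmatrix}+\alpha_2\gamma\Vert\mathcal{R}_Nb\Vert_{L^2}^2E^\top E,
\end{equation*}
where
\begin{align*}
\Xi={}&F^\top P_s+P_sF+2\delta P_s+\alpha\gamma k_f^2\Omega\\
&+\gamma\big(\alpha_1\Vert\mathcal{R}_Na\Vert_{L^2}^2+2\alpha k_f^2\Vert\mathcal{R}_Nb\Vert_{L^2}^2\big)\tilde K^\top\tilde K .
\end{align*}
For $m=2$ this is the matrix of~\cite[Thm.~2]{lp}. For $m=1$ the terms in $b$ vanish and it is the matrix of~\cite[Thm.~1]{lp}, where our shape function $a$ is called $b$. The scalar $\Theta_2$ agrees with that of~\cite{lp} in each case. The numerical results reported there thus apply unchanged.
\end{remark}

\begin{remark}
The statements of~\cite{lp} assume $p\in\mathcal{C}^2([0,1])$, which is used there for eigenfunction asymptotics. For $m=1$ they also assume, in our notation, that $a_n\neq0$ for $n\le N_0$. This serves only to ensure that a suitable gain $K$ exists. The decay rate is printed as $\kappa$ in those statements, and their proofs give $\kappa=\delta$, as in (\ref{eq: estimate}). We have not optimized $N_*$ and $k_*$. For a given plant, solving (\ref{eq: constraints}) numerically can be expected to give better values.
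\end{remark}

\section{Conclusion}\label{sec: conclusion}

We have proved both stabilization theorems of~\cite{lp}, for 1-D reaction-diffusion PDEs with a globally Lipschitz sector nonlinearity, by a single argument. Feasibility follows from the explicit matrix (\ref{eq: P}) and the three inequalities (\ref{eq: three}). For a sufficiently narrow sector, the matrix constraint then holds for every observer order with fixed multipliers, and a large order is needed only for the scalar constraint.

Apart from the stabilizing gains, the feasibility argument uses only that $\lambda_n\to+\infty$, that $a$ and $b$ are square integrable, and the bound (\ref{eq: M0}). That bound has no direct analogue for a Neumann measurement, which is not treated here.

\begin{thebibliography}{99}

\bibitem{balas}
M.~J. Balas, ``Finite-dimensional controllers for linear distributed parameter systems: exponential stability using residual mode filters,'' \emph{J. Math. Anal. Appl.}, vol.~133, no.~2, pp. 283--296, 1988.

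\bibitem{ct}
J.-M. Coron and E.~Tr{\'e}lat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, pp. 549--569, 2004.

\bibitem{curtain}
R.~Curtain, ``Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input,'' \emph{IEEE Trans. Automat. Control}, vol.~27, no.~1, pp. 98--104, 1982.

\bibitem{gm}
L.~Gr{\"u}ne and T.~Meurer, ``Finite-dimensional output stabilization for a class of linear distributed parameter systems -- a small-gain approach,'' arXiv:2104.06102, 2021.

\bibitem{kf2020}
R.~Katz and E.~Fridman, ``Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs,'' \emph{Automatica}, vol.~122, p. 109285, 2020.

\bibitem{kfreduced}
R.~Katz and E.~Fridman, ``Delayed finite-dimensional observer-based control of 1D parabolic PDEs via reduced-order LMIs,'' \emph{Automatica}, vol.~142, p. 110341, 2022.

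\bibitem{kfsemi}
R.~Katz and E.~Fridman, ``Global finite-dimensional observer-based stabilization of a semilinear heat equation with large input delay,'' \emph{Systems Control Lett.}, vol.~165, p. 105275, 2022.

\bibitem{lp}
H.~Lhachemi and C.~Prieur, ``Global output feedback stabilization of semilinear reaction-diffusion PDEs,'' arXiv:2111.12649, 2021.

\bibitem{lp2022}
H.~Lhachemi and C.~Prieur, ``Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement,'' \emph{Automatica}, vol.~135, p. 109955, 2022.

\bibitem{lpt}
H.~Lhachemi, C.~Prieur, and E.~Tr{\'e}lat, ``Boundary output feedback stabilization of a cascade of $N$ heat equations,'' arXiv:2506.10500, 2025.

\bibitem{rr}
M.~Renardy and R.~C. Rogers, \emph{An Introduction to Partial Differential Equations}. Springer, 2006.

\bibitem{sakawa}
Y.~Sakawa, ``Feedback stabilization of linear diffusion systems,'' \emph{SIAM J. Control Optim.}, vol.~21, no.~5, pp. 667--676, 1983.

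\bibitem{sf}
A.~Selivanov and E.~Fridman, ``Output-feedback control of the semilinear heat equation via the $L^2$ residue separation and harmonic inequality,'' arXiv:2501.16041, 2025.

\bibitem{st}
E.~Sontag and A.~Teel, ``Changing supply functions in input/state stable systems,'' \emph{IEEE Trans. Automat. Control}, vol.~40, no.~8, pp. 1476--1478, 1995.

\bibitem{wf}
P.~Wang and E.~Fridman, ``Constructive boundary observer-based control of high-dimensional semilinear heat equations,'' arXiv:2512.05547, 2025.

\end{thebibliography}

\end{document}
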